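\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for $\ell_\infty$ and $\ell_1$ Regression\\
via a Monotone Lawson Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ene and Vladu (ICML '19) showed that iteratively reweighted least squares (IRLS)
solves the $(1+\eps)$-approximate decision versions of $\ell_\infty$ and $\ell_1$
regression on $m$ variables with
$O(m^{1/3}\log(1/\eps)/\eps^{2/3}+\log m/\eps^2)$ linear system solves.

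We give a short and elementary proof of this theorem. With the target value scaled
to $1$, our iteration multiplies the $i$-th weight by $\max\{1,|x_i|\}$. Its
analysis consists of completing a square and bounding a scalar sequence. One
argument covers both norms, and it uses no phases, warm starts or regularization.
It also yields the stronger bound $O(m^{1/3}/\eps^{2/3}+\log(1/\eps)/\eps)$.
\end{abstract}

\section{Introduction}

Finding a solution of $Ax=b$ with the least $\ell_\infty$ or $\ell_1$ norm is a
basic task in optimization, with undirected maximum flow and basis pursuit among
its special cases. A weighted $\ell_2$ norm is much easier to minimize, since one
linear system suffices. The IRLS method exploits this by solving a sequence of
weighted least squares problems, using each solution to choose the next weights.

The method goes back to Lawson~\cite{Law61}, but iteration bounds that are
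independent of the conditioning of $A$ came much later. Christiano et
al.~\cite{CKMST11} showed that about $m^{1/3}\,\mathrm{poly}(1/\eps)$ least squares
problems suffice for approximate maximum flow, and Chin et al.~\cite{CMMP13}
carried this over to regression. Ene and Vladu~\cite{EV19} then gave a much
lighter IRLS scheme, whose leading term is $m^{1/3}\log(1/\eps)/\eps^{2/3}$.

In this paper we show that most of their analysis can be avoided by taking a
shorter step. Their update is the longest one for which their energy estimate
guarantees that a natural potential does not get worse. We take the step that
maximizes the guaranteed improvement. This improvement is exactly the weighted
squared violation of the constraints, which is the quantity needed to control the
average of the iterates.

\subsection{Main Theorem}

For $p\in\{1,\infty\}$, write $\OPT_p=\min_{x:Ax=b}\|x\|_p$. The following theorem
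is obtained by combining the reductions in Sections~\ref{sec:linf}
and~\ref{sec:lone} with Lemmas~\ref{lem:count} and~\ref{lem:average}.

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times m}$, let $b$ belong to the column space of $A$, and let $M>0$
and $0<\eps\le 1/2$. There are deterministic algorithms with the following
guarantees.
\begin{enumerate}
\item \textsc{$\ell_\infty$-Minimization} finds either $x$ with $Ax=b$ and
$\|x\|_\infty\le(1+\eps)M$, or a certificate that $\OPT_\infty\ge M$.
\item \textsc{$\ell_1$-Minimization} finds either $x$ with $Ax=b$ and
$\|x\|_1\le M$, or a certificate that $\OPT_1\ge M/(1+\eps)$.
\end{enumerate}
Each of them performs
\[
O\left(\frac{m^{1/3}}{\eps^{2/3}}+\frac{\log(1/\eps)}{\eps}\right)
\]
iterations. An iteration solves one system $ADA^\top\phi=b$, with $D$ diagonal and
positive, computes $A^\top\phi$, and uses $O(m+n)$ further operations.
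\end{theorem}

This implies~\cite[Theorem~1.1]{EV19}, which asks for a solution of norm at most
$(1+\eps)M$ or a lower bound of $(1-\eps)M$, within
$O(m^{1/3}\log(1/\eps)/\eps^{2/3}+\log m/\eps^2)$ iterations of the same kind.
Indeed, $1/(1+\eps)\ge1-\eps$, and each term of our bound is at most the
corresponding term of theirs.\footnote{The comparison assumes $m\ge2$, as the case
$m=1$ is trivial. As usual, $\eps>1/2$ is handled by running with $\eps=1/2$. Like
\cite{EV19}, we assume that linear systems are solved exactly.}
The proof uses no outside results. Section~\ref{sec:opt} recalls how to search
for $M$.

\subsection{Relation to Previous IRLS Methods and Their Analyses}

\paragraph{The proof of Ene and Vladu.}
For $M=1$, the algorithm of~\cite{EV19} multiplies the weight $r_i$ by $x_i^2$
whenever $|x_i|\ge1+\eps$. For each norm, its analysis proves a perturbation bound
for the energy, deduces an invariant, and shows that the total weight grows by a
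factor of about $1/\eps$, using an extremal lemma on products. The resulting
leading term is $m^{1/3}\log(1/\eps)/\eps$. The exponent $2/3$ requires a second
stage~\cite[Section~5]{EV19}, in which the algorithm is warm-started by recursive
calls with other targets and accuracies, and the convergence argument is repeated.

Our proof reaches the exponent $2/3$ in a single run from uniform weights. It has
no second stage and no extremal lemma, it never estimates the growth of the total
weight, and it needs no separate convergence proof for $\ell_1$.

\paragraph{Later work.}
Ene, Nguyen and Vladu extended the approach of~\cite{EV19} to $\ell_p$
norms~\cite{ENV25a} and to Lewis weights~\cite{ENV25b}. Their $\ell_\infty$
routines keep the multiplier $x_i^2$ and the invariant, and their leading terms
scale as $1/\eps$. Another route to the exponent $2/3$ is to smooth the objective
and apply Monteiro--Svaiter acceleration with a ball optimization
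oracle~\cite{CJJ20}. With Lewis weights, this route solves $\ell_\infty$
regression over a $d$-dimensional affine space with $d^{1/3}/\eps^{2/3}$ solves, up
to logarithmic factors~\cite{JLS22}. That bound is better than ours when $d$ or
$\eps$ is very small, but it needs considerably more machinery.

\paragraph{Ideas taken from earlier work.}
The multiplier $|x_i|$ is Lawson's~\cite{Law61,RU68}. His iteration also decreases
weights. It is known to be an ascent method for the dual objective
(see~\cite{ZH24}), and its asymptotic rate depends on the instance~\cite{Cli72}.
Using increasing weights, tracking the energy, and leaving some iterates out of
the average are ideas from~\cite{CKMST11,EV19}. Our potential is the quantity that
the invariant of~\cite{EV19} keeps from increasing, and Lemma~\ref{lem:drop} is
their energy estimate~\cite[Lemma~4.3]{EV19} evaluated at our step; we prove it
directly. They also remark that the $\ell_1$ case can be derived by
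duality~\cite[Section~3.2]{EV19}. What is new, to our knowledge, is the use of the
one-sided Lawson step with this potential, the selection of iterates by their
guaranteed progress, and the resulting analysis.

\section{Preliminaries}

\subsection{Basic Notation}

\paragraph{Vectors and matrices.}
Products, quotients, powers, absolute values, maxima and inequalities of vectors
are taken entrywise. The all-ones vector is $\ones$, and $D(r)$ is the diagonal
matrix with diagonal $r$. We write $\log$ for the base $2$ logarithm. We assume
$b\ne0$, since otherwise $x=0$ is optimal. For a positive diagonal $D$, the
matrices $ADA^\top$ and $A$ have the same column space, so $ADA^\top\phi=b$ is
solvable.

\paragraph{Energy and deficit.}
Fix a nonempty affine subspace $V\subseteq\R^m$. For weights $r>0$, define the
\emph{energy} and the \emph{deficit} by
\[
\En_r=\min_{x\in V}\ip{r}{x^2},\qquad \Phi(r)=\|r\|_1-\En_r .
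\]
We call the minimizer the \emph{least squares point} for $r$. A point $x\in V$ is
this minimizer if and only if the gradient $2rx$ is orthogonal to $y-x$ for all
$y\in V$, that is, if and only if $y\mapsto\ip{r}{xy}$ is constant on $V$. In that
case, taking $y=x$ identifies the constant:
\begin{equation}\label{eq:opt}
\ip{r}{xy}=\En_r\qquad\text{for all }y\in V.
\end{equation}

\subsection{Proof Technique}

Both regression problems reduce to the following task:
\begin{equation}\label{eq:task}
\text{find $\bar x\in V$ with $\|\bar x\|_\infty\le1+\eps$,
\quad or find $r>0$ with $\Phi(r)\le0$.}
\end{equation}
We start from $r=\ones$, where the deficit is at most $m$. Suppose that $x$ is the
current least squares point, and that we multiply each $r_i$ by some
$\alpha_i\ge1$. Completing a square shows that the deficit falls by at least
\[
\sum_{i=1}^m r_i\,(\alpha_i-1)\left(\frac{x_i^2}{\alpha_i}-1\right).
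\]
The $i$-th term vanishes at $\alpha_i=1$ and at $\alpha_i=x_i^2$, which are the two
values used in~\cite{EV19}. It is largest at $\alpha_i=1+u_i$, where
$u_i=\max\{|x_i|-1,0\}$ is the \emph{violation} of coordinate $i$. With this
choice, the deficit falls by at least $\ip{r}{u^2}$.

Hence at most $K$ iterations can have $\ip{r}{u^2}>m/K$ before the deficit is
used up. In all other iterations $u_i\le\sqrt{m/(Kr_i)}$. Since $r_i$ is then
multiplied by $1+u_i$, each violation tightens the bound on all later ones. Over
$K$ such iterations, the violations larger than $\eps/2$ in any one coordinate
therefore sum to only $O(\sqrt{m/K}+\log(1/\eps))$. Requiring this to be at most
$\eps K/2$ gives the iteration count.

\subsection{Approximate Solutions and Infeasibility Certificates}

For each norm we now choose $V$, compute its least squares points, and interpret
the outcomes of~\eqref{eq:task}.

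\paragraph{$\ell_\infty$ minimization.}
Here $V$ is the rescaled feasible set $V_\infty=\{x: Ax=b/M\}$.

\begin{lemma}\label{lem:linf}
Let $r>0$, and let $\phi$ solve $AD(r)^{-1}A^\top\phi=b$. The least squares point
of $V_\infty$ is $x=D(r)^{-1}A^\top\phi/M$. If $\Phi(r)\le0$, then
$\OPT_\infty\ge M$.
\end{lemma}
\begin{proof}
We have $x\in V_\infty$, and $\ip{r}{xy}=\phi^\top Ay/M=b^\top\phi/M^2$ is the same
for all $y\in V_\infty$. So $x$ is the least squares point. If $\Phi(r)\le0$, then
every $y\in V_\infty$ satisfies
$\|r\|_1\le\En_r\le\ip{r}{y^2}\le\|r\|_1\|y\|_\infty^2$, so $\|y\|_\infty\ge1$.
\end{proof}

\paragraph{$\ell_1$ minimization.}
Here $V$ is the dual space $V_1=\{MA^\top\psi: b^\top\psi=1\}$.

\begin{lemma}\label{lem:lone}
Let $r>0$, let $\phi$ solve $AD(r)A^\top\phi=b$, and put $\beta=b^\top\phi$. Then
$\beta>0$, and the least squares point of $V_1$ is $x=MA^\top\phi/\beta$. If
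$\Phi(r)\le0$, then $z=D(r)A^\top\phi$ satisfies $Az=b$ and $\|z\|_1\le M$.
\end{lemma}
\begin{proof}
By definition $Az=b\neq0$, so $A^\top\phi\ne0$ and
$\beta=\ip{r}{(A^\top\phi)^2}>0$. Thus $x\in V_1$. For every
$y=MA^\top\psi$ with $b^\top\psi=1$, we have
$\ip{r}{xy}=M^2(Az)^\top\psi/\beta=M^2/\beta$. So $x$ is the least squares point,
and $\En_r=M^2/\beta$. If $\Phi(r)\le0$, then Cauchy--Schwarz gives
\[
\|z\|_1^2=\ip{r}{|A^\top\phi|}^2\le\|r\|_1\,\beta\le\En_r\,\beta=M^2. \qedhere
\]
\end{proof}

\section{The Algorithms}

Both algorithms make one call to the routine \textsc{Reweight}
(Algorithm~\ref{alg:main}), whose parameters are
\begin{equation}\label{eq:K}
K=\left\lceil\frac{9m^{1/3}}{\eps^{2/3}}+\frac{4\log(8/\eps^2)}{\eps}\right\rceil,
\qquad \rho=\sqrt{m/K}.
\end{equation}
In Section~\ref{sec:analysis} we prove that, for any $V$, it solves
task~\eqref{eq:task} within $2K$ iterations.

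\begin{algorithm}[ht]
\caption{\textsc{Reweight}$(V,\eps)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $r\gets\ones$.
\WHILE{fewer than $K$ iterates have been kept}
\STATE $x\gets\arg\min_{y\in V}\ip{r}{y^2}$.
\STATE \textbf{if} $\ip{r}{x^2}\ge\|r\|_1$ \textbf{then return} $r$.
       \label{line:weights}
\STATE $u\gets\max\{|x|-\ones,\,0\}$.
\STATE \textbf{if} $\ip{r}{u^2}\le\rho^2$ \textbf{then} keep $x$
       \textbf{else} discard $x$.\label{line:keep}
\STATE $r\gets r\,(\ones+u)$.
\ENDWHILE
\STATE \textbf{return} the average $\bar x$ of the $K$ kept iterates.
       \label{line:average}
\end{algorithmic}
\end{algorithm}

\subsection{The $\ell_\infty$ Minimization Algorithm}\label{sec:linf}

Run \textsc{Reweight}$(V_\infty,\eps)$, computing each iterate with one linear
system as in Lemma~\ref{lem:linf}. If it returns a point $\bar x$, output
$M\bar x$. If it returns weights $r$, output them as the certificate.

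\paragraph{Correctness.}
In the first case $A(M\bar x)=b$ and $\|M\bar x\|_\infty\le(1+\eps)M$. In the
second case $\Phi(r)\le0$, which certifies $\OPT_\infty\ge M$ by
Lemma~\ref{lem:linf}.

\subsection{The $\ell_1$ Minimization Algorithm}\label{sec:lone}

Run \textsc{Reweight}$(V_1,\eps)$, computing each iterate with one linear system as
in Lemma~\ref{lem:lone}. If it returns weights $r$, output the vector $z$ of that
lemma. If it returns a point $\bar x$, output as the certificate the average
$\bar\psi$ of the vectors $\phi/\beta$ from the kept iterations.

\paragraph{Correctness.}
In the first case $Az=b$ and $\|z\|_1\le M$ by Lemma~\ref{lem:lone}. In the second
case $b^\top\bar\psi=1$ and $\bar x=MA^\top\bar\psi$. Every $w$ with $Aw=b$ then
satisfies
\[
M=\ip{w}{MA^\top\bar\psi}\le\|w\|_1\|\bar x\|_\infty\le(1+\eps)\|w\|_1,
\]
so $\bar\psi$ certifies $\OPT_1\ge M/(1+\eps)$.

\section{The Algorithm Analysis}\label{sec:analysis}

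\subsection{The Decrease in Deficit}

\begin{lemma}\label{lem:drop}
Let $x$ be the least squares point for $r>0$, and let $u=\max\{|x|-\ones,0\}$. Then
\[
\Phi\big(r(\ones+u)\big)\le\Phi(r)-\ip{r}{u^2}.
\]
\end{lemma}
\begin{proof}
Put $\alpha=\ones+u$, and let $y$ be the least squares point for $r\alpha$. Since
$(\alpha_iy_i-x_i)^2\ge0$,
\[
\alpha_i(1-y_i^2)\;\le\;\alpha_i+\frac{x_i^2}{\alpha_i}-2x_iy_i
\;=\;1+x_i^2-u_i^2-2x_iy_i .
\]
The equality holds because $\alpha_i+x_i^2/\alpha_i$ and $1+x_i^2-u_i^2$ both equal
$1+x_i^2$ if $|x_i|\le1$, and both equal $2|x_i|$ otherwise. Multiply by $r_i$, sum
over $i$, and use~\eqref{eq:opt}:
\[
\Phi(r\alpha)\le\|r\|_1+\En_r-\ip{r}{u^2}-2\En_r=\Phi(r)-\ip{r}{u^2}. \qedhere
\]
\end{proof}

\subsection{Convergence Proof}

\begin{lemma}\label{lem:count}
\textsc{Reweight} stops within $2K$ iterations. If it returns weights $r$, then
$\Phi(r)\le0$.
\end{lemma}
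\begin{proof}
The test on line~\ref{line:weights} is exactly $\Phi(r)\le0$. Initially
$\Phi\le m$. By Lemma~\ref{lem:drop}, the deficit never increases, and it falls by
more than $\rho^2=m/K$ whenever an iterate is discarded. After $K$ discards it is
negative, and the next iteration returns. So the last iteration is preceded by at
most $K$ discarded iterates and at most $K-1$ kept ones.
\end{proof}

\begin{lemma}\label{lem:average}
If \textsc{Reweight} returns on line~\ref{line:average}, then $\bar x\in V$ and
$\|\bar x\|_\infty\le1+\eps$.
\end{lemma}
\begin{proof}
The point $\bar x$ is an average of points of $V$, so it lies in $V$. Fix a
coordinate $i$, and let $v_1,\dots,v_K\ge0$ be the values of $u_i$ in the kept
iterations, in order. The weight $r_i$ starts at $1$ and never decreases, so at the
start of the $k$-th kept iteration it is at least $\prod_{j<k}(1+v_j)$. The test on
line~\ref{line:keep} gives $r_iv_k^2\le\rho^2$, and hence
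\begin{equation}\label{eq:key}
v_k^2\prod_{j<k}(1+v_j)\le\rho^2\qquad\text{for }k=1,\dots,K.
\end{equation}
We split the terms $v_k$ by size.
\begin{itemize}
\item The terms in $[0,\eps/2]$ sum to at most $\eps K/2$.
\item Let $\sigma$ be the sum of the terms in $(\eps/2,1]$. If there are any, apply
\eqref{eq:key} to the last one. The earlier ones sum to at least $\sigma-1$, and
$1+v\ge2^v$ on $[0,1]$, so $(\eps/2)^2\,2^{\sigma-1}\le\rho^2$. Since
$\log\rho\le\rho$, we get $\sigma\le\log(8/\eps^2)+2\rho$. This also holds if there
are no such terms.
\item A term larger than $1$ that is preceded by $h$ other such terms is at most
$\rho\,2^{-h/2}$, by~\eqref{eq:key}. These terms therefore sum to at most
$\rho\sum_{h\ge0}2^{-h/2}<4\rho$.
\end{itemize}
The $i$-th entry of the $k$-th kept iterate has absolute value at most $1+v_k$.
Therefore, by~\eqref{eq:K},
\[
|\bar x_i|-1\;\le\;\frac1K\sum_{k=1}^K v_k
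\;\le\;\frac\eps2+\frac{\log(8/\eps^2)}{K}+\frac{6\sqrt m}{K^{3/2}}
\;\le\;\frac\eps2+\frac\eps4+\frac{6\eps}{27}\;<\;\eps. \qedhere
\]
\end{proof}

Lemmas~\ref{lem:count} and~\ref{lem:average} show that \textsc{Reweight}
solves task~\eqref{eq:task} within
$2K=O(m^{1/3}/\eps^{2/3}+\log(1/\eps)/\eps)$ iterations. This completes the proof
of Theorem~\ref{thm:main}.

\section{From Approximate Decision to Approximate Optimization}\label{sec:opt}

When no target is given, one can search for it as in~\cite[Section~6]{EV19}. We
include the argument, although Theorem~\ref{thm:main} does not depend on it.

Let $x_0$ be the solution of $Ax=b$ with the least $\ell_2$ norm. Set
$U=\|x_0\|_p$, and set $L=\|x_0\|_2/\sqrt m$ if $p=\infty$ and $L=\|x_0\|_2$ if
$p=1$. Then $L\le\OPT_p\le U\le\sqrt m\,L$. While $\delta=\ln(U/L)$ exceeds
$\ln(1+\eps)$, apply Theorem~\ref{thm:main} with target $M=\sqrt{LU}$ and accuracy
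$\eps'=\min\{1/2,\delta/4\}$. A solution lets us lower $U$ to $(1+\eps')M$, and a
certificate lets us raise $L$ to $M/(1+\eps')$. In both cases the new value of
$\delta$ is at most $\delta/2+\eps'\le3\delta/4$. When the search ends, we hold a
solution of norm at most $U\le(1+\eps)\OPT_p$.

There are $O(\log\log m)$ calls with $\delta>2$, each taking $O(m^{1/3})$
iterations. The accuracies of the remaining calls decrease geometrically and stay
above $\ln(1+\eps)/4$. Summing their costs, the whole search takes
\[
O\left(m^{1/3}\log\log m+\frac{m^{1/3}}{\eps^{2/3}}+\frac{\log(1/\eps)}{\eps}\right)
\]
iterations.

\end{document}
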